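\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{Finite Poisson Imitations of the Generalized Inverse Gaussian-Poisson Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Samples from the generalized inverse Gaussian-Poisson (GIGP) distribution, drawn as Young diagrams and scaled by large coefficients $A$ and $B$, have an incomplete gamma limit shape. Bogachev, Nuermaimaiti and Voss proved this and proposed it as a check of the model. We determine how far any such check can go against populations made of $K$ Poisson classes. Let the GIGP parameters $\nu$ and $\alpha$ be fixed, let $\theta$ stay away from zero, and put $\kappa=4\artanh\sqrt{1-\theta}$. If $B\to\infty$, the least number of classes that reproduces the law of the whole diagram in total variation is asymptotic to $\kappa^{-1}\log B$. In the limit shape regime $\theta\to1$, this is $\frac14\sqrt A\,\log B$. If the classes may be chosen at random and $B/A^{1/4}\to\infty$, the threshold becomes $\kappa^{-1}\log(B/A^{1/4})$. This is also the sharp threshold for testing a given GIGP law against all $K$-class populations at once. For fixed $\theta$, the best squared Hellinger error of a $K$-component Poisson mixture is shown to be $\exp(-\kappa K+O(\sqrt K))$.
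\end{abstract}

\noindent\emph{MSC\,2020:} Primary 62E17; Secondary 62G10, 41A25

\section{Introduction}

Counts of items produced by different sources, such as papers written by authors, usually vary much more than a single Poisson law allows. The customary explanation is that the sources work at different rates. One may then spread the rates according to a smooth density, or divide the sources into finitely many classes with one rate in each \cite{Simar,Lindsay}. A successful model of the first kind is Sichel's \emph{generalized inverse Gaussian-Poisson (GIGP)} distribution \cite{Sichel}, which has three parameters $\nu$, $\alpha$ and $\theta$.

Bogachev, Nuermaimaiti and Voss \cite{BNV} studied the Young diagram of a GIGP sample as $\theta\to1$. They found a horizontal scale $A\sim(1-\theta)^{-1}$ and a vertical scale $B$, proportional to the number of sources, such that for $B\to\infty$ the scaled diagram approaches the \emph{limit shape}
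\[
\varphi_\nu(x)=\int_x^\infty s^{\nu-1}\rme^{-s}\,\rmd s\qquad(x>0).
\]
They also obtained Gaussian fluctuations, and used both results to examine the fit of the model to data.

How much more could be learned from finer theorems about the diagram? An absolute limit is set by any rival population whose diagram has asymptotically the same law in total variation, because every distributional limit theorem then holds for the rival too. In this paper, we find the number of classes that such a rival needs. With $\kappa=4\artanh\sqrt{1-\theta}$, there are two sharp thresholds,
\begin{equation}\label{eq:two}
\frac{\log B}{\kappa}\qquad\text{and}\qquad\frac{\log(B/A^{1/4})}{\kappa}.
\end{equation}
The first applies to one specified population. The second applies to randomly chosen classes, and it is the number of classes that a sample can rule out when their rates and proportions are unspecified. We assume that $\nu$ and $\alpha$ are fixed, that $\theta$ is bounded away from zero, and that the logarithm in question tends to infinity. Thus, the first threshold covers fixed $\theta$ as well as the entire limit shape regime of \cite{BNV}, where $\kappa^{-1}\sim\frac14\sqrt A$.

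We also show that diagnostics confined to the scale of the limit shape fall short of these thresholds. If $A,B\to\infty$, any $K\gg\sqrt{A\log(AB)}$ classes suffice to reproduce the scaled diagram on every bounded range of $x$. When $B\ge A^c$ with $c>\frac14$, this square root is smaller than both quantities in \eqref{eq:two} by a factor of order $\sqrt{\log B}$.

The closest earlier work concerns Gaussian location mixtures. Wu and Verd\'u \cite{WV} obtained exponentially accurate finite approximations by Gauss quadrature. Polyanskiy and Wu \cite{PW} introduced the \emph{statistical degree}, the number of components needed for a sample of given size. Ma, Wu and Yang \cite{MWY} proved that, in the worst case over $\sigma$-subgaussian mixing laws, accuracy $\epsilon$ requires a number of components of order $\sigma\log(1/\epsilon)$, provided that $c_0\le\sigma\le\epsilon^{-c_1}$ with $c_1<1$. Their bounds match up to constant factors, and they leave the exact exponent open. For Poisson mixtures, upper bounds by local moment matching are given in \cite[Sec.\,A.4]{MY}. That data can bound the number of components from below, but not from above, was discussed by Donoho \cite{Donoho}. To our knowledge, the exact exponent $\kappa$ is new even for the geometric distribution, as is the separation of the two thresholds in \eqref{eq:two}.

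Several of our tools are borrowed. Rescaled Gauss rules were used for Gaussian kernels in \cite{KOG}, and error exponents given by a conformal modulus are classical in rational approximation \cite{Gonchar}. Squared polynomials vanishing at the atoms underlie the moment matrix method \cite{Lindsay}. Unbiased estimation of band-limited and polynomial functions of a Poisson rate appears in \cite{Zhang,RR}. We also use the contour analysis of the trapezoidal rule \cite{TW}, a minorant of Beurling--Selberg type \cite{Vaaler}, the second moment method for random alternatives \cite{IS,Paninski}, and an identity test from \cite{VV}.

Section \ref{sec:2} introduces the models and states the main result, Theorem \ref{th:main}. In Section \ref{sec:3}, we find the exact rate of approximation (Theorem \ref{th:rate}), which settles the case where $B$ exceeds every power of $2+A$. The remaining case is treated in Section \ref{sec:4} (construction) and Section \ref{sec:5} (lower bound). Section \ref{sec:6} concludes, and Appendix \ref{sec:A} lists the standard facts that we need.

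\section{Setting the scene}\label{sec:2}

\subsection{The GIGP model and its scaling coefficients}

Fix $\theta_0\in(0,1)$, and fix either $\alpha>0$ and $\nu\in\mathbb R$, or $\alpha=0$ and $\nu>-1$. Throughout, $\theta\in[\theta_0,1)$. Positive constants $c,C$ depend only on $\nu,\alpha,\theta_0$ unless stated otherwise, and may change from line to line. We write $a\asymp b$ if $c\le a/b\le C$.

When $\alpha=0$ and $\nu\le0$, the GIGP law is zero truncated \cite[Sec.\,3.2]{BNV}. Set $\iota=1$ in that case and $\iota=0$ otherwise. Sums of frequencies run over $j\ge\iota$. With $p_j(\lambda)=\rme^{-\lambda}\lambda^j/j!$, the GIGP frequencies are
\[
f_j=\int_0^\infty p_j(\lambda)\,g(\lambda)\,\rmd\lambda,\qquad
g(\lambda)=c_\theta\,\lambda^{\nu-1}\exp\Bigl(-\frac{(1-\theta)\lambda}{\theta}-\frac{\alpha^2\theta}{4\lambda}\Bigr),
\]
where $c_\theta$ is determined by $\sum_jf_j=1$. For a sample of $M$ sources, put
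\[
A=\frac{\theta}{1-\theta},\qquad B=Mc_\theta A^\nu .
\]

\begin{remark}
For $\nu\ge-1$ and $\theta\to1$, these coefficients are asymptotically equivalent to those in \cite[Assumption 4.2]{BNV}, as is seen from the normalizing constants in \cite[Secs.\,3.1, 3.2 and Lemma 3.1]{BNV}. Either version may then be used in \eqref{eq:two}.
\end{remark}

The substitution $\lambda=\theta s$ gives $f_j=c_\theta\theta^{\nu+j}a_j$, where
\[
a_j=\frac1{j!}\int_0^\infty s^{\nu+j-1}\rme^{-s-\alpha^2/(4s)}\,\rmd s\sim j^{\nu-1}\qquad(j\to\infty)
\]
does not depend on $\theta$. Hence,
\begin{equation}\label{eq:fj}
f_j\asymp c_\theta\,(1+j)^{\nu-1}\theta^j\qquad(j\ge\iota).
\end{equation}
Summing over $j$, and keeping only $A+1\le j\le2A+2$ for the last inequality, we get
\begin{equation}\label{eq:c}
(2+A)^{-C}\le c_\theta\le C,\qquad \int_0^\infty\lambda g(\lambda)\,\rmd\lambda\le(2+A)^C,\qquad B\le CM.
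\end{equation}
In particular, $\log B=\log M+O(\log(2+A))$.

\subsection{Finite class models and Young diagrams}

For a measure $G$ on $(0,\infty)$, write $f_j^G=\int p_j\,\rmd G$. We call $G$ a \emph{model} if $\sum_jf^G_j=1$. Each source then draws a rate $\lambda$ from the probability measure $(1-\iota\rme^{-\lambda})\,G(\rmd\lambda)$, and produces a Poisson number of items, conditioned to be at least $\iota$. A \emph{$K$-class model} is a model supported on at most $K$ points. The set of these is denoted by $\mathcal G_K$.

Independent outputs $X_1,\dots,X_M$ define the Young diagram with boundary $Y(x)=\#\{i\colon X_i\ge x\}$, $x\ge0$. Let $\PP$ and $\PP_G$ be its laws under $(f_j)$ and $(f_j^G)$, respectively. We study
\[
D(K)=\inf_{G\in\mathcal G_K}\TV(\PP_G,\PP),\qquad
D^*(K)=\inf_{\Pi}\,\TV\Bigl(\int\PP_G\,\Pi(\rmd G),\,\PP\Bigr),
\]
where $\TV\in[0,1]$ is the total variation distance and $\Pi$ ranges over probability measures on $\mathcal G_K$. Clearly, $D^*(K)\le D(K)$.

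Listing the $M$ rows of the diagram in random order recovers the law of the sample, for all these models and their mixtures. Therefore, distances and tests may be based on the sample instead of the diagram.

\subsection{The main theorem}

Limits are taken along an arbitrary sequence of triples $(M,\theta,K)$.

\begin{theorem}\label{th:main}
Let $\nu,\alpha,\theta_0$ be fixed as above, $\theta\in[\theta_0,1)$, and $\kappa=4\artanh\sqrt{1-\theta}$. Fix $\eta\in(0,1)$.
\begin{itemize}
\item[\rm(a)] If $B\to\infty$, then
\[
D(K)\to\begin{cases}0&\text{if }\ \kappa K\ge(1+\eta)\log B,\\ 1&\text{if }\ \kappa K\le(1-\eta)\log B.\end{cases}
\]
\item[\rm(b)] If $B/A^{1/4}\to\infty$, then
\[
D^*(K)\to\begin{cases}0&\text{if }\ \kappa K\ge(1+\eta)\log(B/A^{1/4}),\\ 1&\text{if }\ \kappa K\le(1-\eta)\log(B/A^{1/4}).\end{cases}
\]
In the last case, there is a test between $\PP$ and $\{\PP_G\colon G\in\mathcal G_K\}$ whose error probabilities tend to zero uniformly in $G$.
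\end{itemize}
\end{theorem}

When $D^*(K)\to0$, every test of the hypothesis ``at most $K$ classes'' has, under the GIGP law, power at most its size plus $o(1)$. The next statement shows that fewer classes may be enough if only the scale of the limit shape is inspected.

\begin{proposition}\label{pr:window}
Let $A,B\to\infty$ and $K^2/(A\log(AB))\to\infty$. There are $G\in\mathcal G_K$ and $x_0\to\infty$ such that the total variation distance between the laws of $(Y(Ax),\,0\le x\le x_0)$ under $\PP_G$ and $\PP$ tends to zero.
\end{proposition}

Proposition \ref{pr:window} is proved in Section \ref{sec:3.1}. The proof of Theorem \ref{th:main} occupies Sections \ref{sec:3} to \ref{sec:5}.

\section{The exact rate of approximation}\label{sec:3}

For non-negative sequences, let $H^2(f',f)=\sum_j\bigl(\sqrt{f'_j}-\sqrt{f_j}\bigr)^2$, and put
\[
\mathcal E_K=\inf_{G\in\mathcal G_K}H^2(f^G,f).
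\]

\begin{theorem}\label{th:rate}
For all $K\ge1$ and $\theta\in[\theta_0,1)$,
\[
\bigl|\log\mathcal E_K+\kappa K\bigr|\le C\bigl(\sqrt{\kappa K}+\log(2+A)\bigr).
\]
\end{theorem}

In this section, we use the notation
\[
\tau=\sqrt{1-\theta}=(1+A)^{-1/2},\qquad m=1+\kappa K,\qquad\Omega=(2+A)\,m.
\]
Note that $4\tau\le\kappa\le C\tau$ and $K\le\Omega$. It suffices to prove that
\begin{equation}\label{eq:goal}
\Omega^{-C}\rme^{-C\sqrt m}\le\rme^{\kappa K}\mathcal E_K\le\Omega^C.
\end{equation}

\subsection{Tilted Gauss quadrature}\label{sec:3.1}

\begin{lemma}\label{lm:Gauss}
Let $r,u>0$ and $R=r\cosh u$. Let $G$ be a measure on $(0,\infty)$ with infinite support and $Z=\int\lambda^\iota\rme^{(R-1)\lambda}\,\rmd G<\infty$. For every $K\ge1$, there is a measure $G'$ on $K$ points of $(0,\infty)$ such that
\[
|f_j^{G'}-f_j^G|\le2Z\,r^{\iota-j}\,\rme^{-2Ku}\quad(j\ge\iota),\qquad\sum_jf_j^{G'}\le\sum_jf_j^G.
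\]
\end{lemma}

\begin{proof}
Put $z_\pm=r\rme^{\pm u}$. The measure $\lambda^\iota\rme^{(z_--1)\lambda}G(\rmd\lambda)$ has all moments, since $z_-<R$. Define $G'$ by requiring that $\lambda^\iota\rme^{(z_--1)\lambda}G'(\rmd\lambda)$ be its $K$-point Gauss rule. Even derivatives of a real exponential function are non-negative, so Lemma \ref{lm:A2}(a) gives
\begin{equation}\label{eq:dom}
\int\lambda^\iota\rme^{s\lambda}\,\rmd G'\le\int\lambda^\iota\rme^{s\lambda}\,\rmd G\qquad(s\in\mathbb R).
\end{equation}
The second claim follows by taking $s=0$ if $\iota=0$, and by integrating over $s\in[-1,0]$ if $\iota=1$.

By \eqref{eq:dom}, the function $\Phi(z)=\int\lambda^\iota\rme^{(z-1)\lambda}\,\rmd(G'-G)$ is analytic and bounded by $2Z$ in the half-plane $\operatorname{Re}z<R$. It has a zero of order at least $2K$ at $z_-$. The map $b(z)=(z-z_-)/(z-z_+)$ sends this half-plane onto the unit disk, so $|\Phi|\le2Z|b|^{2K}$ by the Schwarz lemma. On the circle $|z|=r$ we have $|z-z_\pm|^2=2z_\pm(R-\operatorname{Re}z)$, and hence $|b(z)|=\rme^{-u}$. The coefficient of $z^{j-\iota}$ in $\Phi$ equals $(f_j^{G'}-f_j^G)\,j!/(j-\iota)!$, and Cauchy's estimate completes the proof.
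\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:window}]
Let $J=Ax_0$, where $x_0\le A$ tends to infinity so slowly that $K^2/(J\log(AB))\to\infty$. Apply Lemma \ref{lm:Gauss} to $g(\lambda)\,\rmd\lambda$, with $K-1$ points, $R=1$ and $u=2(K-1)/J$. Since $r^{-1}=\cosh u\le\rme^{u^2/2}$, we obtain from \eqref{eq:c}
\[
\sum_{j\le J}|f_j^{G'}-f_j|\le A^C\rme^{-2(K-1)^2/J}=o(1/M).
\]
Give the missing probability $1-\sum_jf_j^{G'}\ge0$ to one more class, with a rate so large that this estimate is preserved. The variables $\min\{X_i,J\}$ in the two samples can then be coupled to agree for all $i$ with probability $1-o(1)$. They determine $Y$ on $[0,J]$.
\end{proof}

\subsection{The upper bound}

Put $J=2m(1+A)$ and $\vartheta=\theta+1/J$, so that $1-\vartheta=\tau^2(1-\frac1{2m})$. Apply Lemma \ref{lm:Gauss} to $g(\lambda)\,\rmd\lambda$, with $r=\vartheta^{-1/2}$ and $R=\vartheta^{-1}$. Then $\tanh u=\sqrt{1-\vartheta}\ge\tau(1-\frac1{2m})$. The derivative of $\artanh$ on $[0,\tau]$ is at most $1/\theta$, so
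\[
4Ku\ge\kappa K-\frac{2\tau K}{m\theta}\ge\kappa K-C.
\]
Also, $Z\le\Omega^C$, because $\theta^{-1}-\vartheta^{-1}\ge1/J$. Thus, the differences $\delta_j=f_j^{G'}-f_j$ satisfy
\[
|\delta_j|\le\Omega^C\,\vartheta^{j/2}\,\rme^{-\kappa K/2}.
\]
We have $(\vartheta/\theta)^J\le\rme^{1/\theta}$ and $\vartheta^J\le\rme^{-m}$. Hence, by \eqref{eq:fj} and \eqref{eq:sqrt},
\[
H^2(f^{G'},f)\le\sum_{j\le J}\frac{\delta_j^2}{f_j}+\sum_{j>J}|\delta_j|\le\Omega^C\rme^{-\kappa K}.
\]
Normalizing $G'$ replaces the vector $\sqrt{f^{G'}}$ by the nearest unit vector, so it at most doubles $H$. This proves the upper bound in \eqref{eq:goal}.

\subsection{The lower bound}

Let $G\in\mathcal G_K$ have atoms $\lambda_i$. Set
\[
z_\pm=\frac1{1\mp\tau},\qquad s=z_+-z_-=\frac{2\tau}\theta,\qquad\varrho=\sqrt{z_-/z_+}=\rme^{-\kappa/4},\qquad d=2K+1.
\]
Let $Q(x)$ be the multiple of $x\prod_i(x-s\lambda_i)^2$ with $\int_0^\infty Q(x)\rme^{-x/2}\,\rmd x=1$, and consider
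\[
F(\lambda)=\rme^{(z_--1)\lambda}Q(s\lambda)=\sum_{j\ge1}T(j)\,p_j(\lambda).
\]
Here, $T(j)/j!$ are the Taylor coefficients of $\rme^\lambda F(\lambda)$. By construction, $\int F\,\rmd G=0$. We show that $T$ is not too large and that $\int Fg\,\rmd\lambda$ is not too small.

\smallskip\noindent\emph{Size of $T$.}
Expand $Q=\sum_{k\le d}c_k\mathcal L_k$ in Laguerre polynomials. Since $Q\ge0$ on $[0,\infty)$, Lemma \ref{lm:A2}(b) gives $|c_k|\le1$. By the same lemma,
\[
\sum_{k\ge0}w^k\rme^{z_-\lambda}\mathcal L_k(s\lambda)=\frac{\rme^{\lambda\zeta(w)}}{1-w},\qquad\zeta(w)=\frac{z_--z_+w}{1-w}.
\]
Therefore, $T(j)=\sum_kc_kT_k(j)$, where $T_k(j)$ is the coefficient of $w^k$ in $\zeta(w)^j/(1-w)$. On the circle $|w|=\varrho$ we have $|\zeta|^2=z_-z_+=1/\theta$. The circle $|w|=\varrho^2$ is mapped onto the circle with diameter $[0,1]$, because $\zeta(\varrho^2)=0$ and $\zeta(-\varrho^2)=1$. Cauchy's estimates on these two circles yield
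\begin{equation}\label{eq:T}
|T(j)|\le\Theta\min\{\theta^{-j/2},\Theta\},\qquad\Theta:=\frac{\varrho^{-d}}{(1-\varrho)^2}\le\Omega^C\rme^{\kappa K/2}.
\end{equation}
Using $\min\{a,b\}\le a^{1-1/m}b^{1/m}$ and \eqref{eq:fj}, we deduce that
\begin{equation}\label{eq:T2}
\sum_jT(j)^2f_j\le C\,\Theta^{2+2/m}\sum_j(1+j)^{\nu-1}\theta^{j/m}\le\Omega^C\Theta^2.
\end{equation}

\smallskip\noindent\emph{Size of the integral.}
Let $I=\int_s^\infty Q(x)\rme^{-x/2}\,\rmd x$. The Laguerre coefficients of $x\mapsto Q(s+x)$ are at most $\rme^{s/2}I$ in modulus. Evaluating this expansion on $[-s,0]$ gives
\[
1-I\le s\,(d+1)\,\rme^{s/2+2\sqrt{ds}}\,I.
\]
As $s\le C$ and $s(d+1)\le Cm$, it follows that $I\ge\rme^{-C\sqrt m}$. For $x\ge64d$,
\[
Q(x)\rme^{-x/2}\le(d+1)\,\rme^{2\sqrt{dx}-x/2}\le(d+1)\,\rme^{-x/4}.
\]
Since $m\le Cd$, the range $x>C_1d$ contributes at most $I/2$ to $I$ when $C_1$ is large enough. Finally,
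\[
F(\lambda)g(\lambda)=c_\theta\,\lambda^{\nu-1}\rme^{-\alpha^2\theta/(4\lambda)}\,Q(s\lambda)\,\rme^{-s\lambda/2},
\]
and the factor in front of $Q$ is at least $\Omega^{-C}$ for $1\le\lambda\le C_1d/s$. Hence, $\int Fg\,\rmd\lambda\ge\Omega^{-C}\rme^{-C\sqrt m}$.

\smallskip
Now write $H=H(f^G,f)$. By \eqref{eq:sqrt}, the Cauchy--Schwarz inequality, \eqref{eq:T} and \eqref{eq:T2},
\[
\Omega^{-C}\rme^{-C\sqrt m}\le\sum_{j\ge1}T(j)\,(f_j-f_j^G)\le\Omega^CH\Theta+(H\Theta)^2.
\]
Thus, $H\Theta\ge\Omega^{-C}\rme^{-C\sqrt m}$. This proves the lower bound in \eqref{eq:goal}, and the proof of Theorem \ref{th:rate} is complete.\qed

\subsection{The main theorem for very large samples}

Suppose that $\log(2+A)=o(\log B)$. Both logarithms in Theorem \ref{th:main} are then equivalent to $\log M$. Above the threshold, Theorem \ref{th:rate} gives $M\mathcal E_K\to0$, so $D^*(K)\le D(K)\to0$ by \eqref{eq:TV}.

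Below the threshold, eventually $\mathcal E_K\ge M^{-1+\eta/2}$. Let $J=\lceil2(1+A)\log M\rceil=M^{o(1)}$. By \eqref{eq:fj}, $\sum_{j\ge J}f_j\le1/M$ for large $M$. Merge all values $j\ge J$ into one cell, and denote the resulting Hellinger distance by $H_J$. The inequality $a+b\le2(\sqrt a-\sqrt b)^2+3b$, applied to the two tail masses, gives
\[
H^2(f^G,f)\le2H_J^2(f^G,f)+3/M.
\]
So eventually $H_J(f^G,f)>\frac23\sqrt{\mathcal E_K}$ for every $G\in\mathcal G_K$. On the other hand, the empirical frequencies $\hat f$ of a sample from any law $f'$ satisfy $\EE H_J^2(\hat f,f')\le J/M=o(\mathcal E_K)$, by \eqref{eq:sqrt}. Accept the GIGP law if $H_J(\hat f,f)\le\frac13\sqrt{\mathcal E_K}$. By the Markov and triangle inequalities, both errors tend to zero uniformly. Hence, $D(K)\ge D^*(K)\to1$, and Theorem \ref{th:main} is proved in this case.

\section{Imitation of samples of polynomial size}\label{sec:4}

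By passing to subsequences, it remains to prove Theorem \ref{th:main} when $\log B=O(\log(2+A))$. We treat its two parts together, with $\gamma=0$ for (a) and $\gamma=\frac14$ for (b).

\begin{assumption}\label{as:L}
We have $A\to\infty$, $L:=\log(B/A^\gamma)\to\infty$ and $L=O(\log A)$.
\end{assumption}

The threshold is now equivalent to $\frac14\sqrt A\,L$. In Sections \ref{sec:4} and \ref{sec:5}, we fix a small $\eps\in(0,\frac1{10})$. Constants may also depend on $\eps$ and on the bound for $L/\log A$, and estimates are claimed far enough along the sequence. In particular, $M\le A^C$.

\subsection{The square root scale}

We describe rates by their square roots $y=\sqrt\lambda$. The mixing density becomes $q(y)=2y\,g(y^2)$. Define $\Lambda$ by $Mq(y)=A^{\gamma-1/2}\rme^{\Lambda(y)}$, so that
\begin{equation}\label{eq:Lambda}
\Lambda(y)=L-y^2/A+(2\nu-1)\log(y/\sqrt A)+O(1)\qquad(y\ge1).
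\end{equation}
The function $q$ is analytic in the right half-plane, and its explicit form shows that
\begin{equation}\label{eq:slow}
q(z)/q(t)\to1\quad\text{uniformly for }\ \log A\le t\le2\sqrt{AL},\ \ |z-t|\le t^{2/3}.
\end{equation}

\begin{lemma}
For $j\ge\iota$, $z=u+\rmi v$ and $1\le t\le2\sqrt{AL}$,
\begin{align}
|p_j(z^2)|&\le(1+j)^{-1/2}\,\rme^{2v^2-(|z|-\sqrt j)^2},\label{eq:pj}\\
f_j&\ge c\,q(t)\,(1+j)^{-1/2}\,\rme^{-(t-\sqrt j)^2}.\label{eq:flow}
\end{align}
\end{lemma}

\begin{proof}
We have $|p_j(z^2)|=\rme^{2v^2}p_j(|z|^2)$. The inequality $\log x\le x-1$ gives $p_j(y^2)\le p_j(j)\,\rme^{-(y-\sqrt j)^2}$, and $p_j(j)\le(1+j)^{-1/2}$ by Stirling's bound. This proves \eqref{eq:pj}.

Next, let $a=|t-\sqrt j|$. The ratio $\sqrt{1+j}/t$ lies between $(2+a)^{-1}$ and $2+a$, while $(j-t^2)/A\le a+a^2/2$. Since $\theta\ge\rme^{-1/A}$, formula \eqref{eq:fj} yields $f_j\sqrt{1+j}\ge c\,q(t)(2+a)^{-C}\rme^{-a-a^2/2}$, which implies \eqref{eq:flow}.
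\end{proof}

\subsection{Randomly shifted lattices}

The idea is that Poisson noise damps a lattice of frequency $\omega$ on this scale by about $\rme^{-\omega^2/8}$. We use in each place a frequency just high enough to hide the lattice. Starting from $t_0=\log A$, put
\[
\omega_k=2(1+\eps)\sqrt{\Lambda(t_k)_++\eps L},\qquad\ell_k=\omega_k/\eps^2,\qquad t_{k+1}=t_k+\ell_k\qquad(0\le k\le n),
\]
where $n$ is the first index with $t_n^2\ge(1+\eps)AL$. Then $c\sqrt L\le\omega_k\le C\sqrt{\log A}$ and $n\le C\sqrt A$. By \eqref{eq:slow}, $\omega_{k+1}/\omega_k\to1$ uniformly in $k$. The choice of $\omega_k$ ensures that
\begin{equation}\label{eq:sigma}
\ell_k^3\,q(t_k)\,\rme^{-\omega_k^2/(4+4\eps)}\le C\sigma^2,\qquad\sigma^2:=M^{-1}A^{\gamma-1/2}\rme^{-\eps L}.
\end{equation}

Let $I_k=[t_k,t_{k+1}]$. Extend it at both ends by $\eps\ell_k$ to get $I_k'$, and by $\ell_k/3$ to get $I_k''$. Define
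\[
\psi_k(z)=\sqrt{2\eps/\pi}\int_{I_k}\rme^{-2\eps(z-t)^2}\,\rmd t.
\]
Then $\sum_k\psi_k\le1$ on the real line, and
\begin{equation}\label{eq:psi}
|\psi_k(u+\rmi v)|\le\exp\bigl(2\eps v^2-2\eps\operatorname{dist}(u,I_k)^2\bigr).
\end{equation}
Let $\mu_k$ be the measure with density $q\psi_k$ on $I_k'$. Set $h_k=2\pi/\omega_k$, and take independent variables $U_k$, uniform on $[0,1]$. Let $\mu_k'$ put mass $h_kq(y)\psi_k(y)$ at each point $y\in I_k'\cap h_k(\mathbb Z+U_k)$. Then $\EE\mu_k'=\mu_k$.

The measure $\mu_k'$ has at most $(1+2\eps)\ell_k/h_k+1$ atoms. By \eqref{eq:slow}, the sum over $k$ is asymptotically an integral. Substituting $y=s\sqrt{AL}$ in \eqref{eq:Lambda} and using dominated convergence, we bound the total number of atoms by
\begin{equation}\label{eq:count}
\sqrt A\,L\left(\frac{(1+\eps)(1+2\eps)}\pi\int_0^{\sqrt{1+\eps}}\!\sqrt{(1-s^2)_++\eps}\;\rmd s+o(1)\right).
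\end{equation}
The constant in the brackets tends to $\frac14$ as $\eps\to0$.

The remainder $\rho=q\,\rmd y-\sum_k\mu_k$ is a positive measure. Suppose that $y\in I_k$ with $1\le k\le n-1$. Every $t$ with $|t-y|\le\eps\ell_k/2$ lies in some $I_l$ for which $y\in I_l'$. So the density of $\rho$ at $y$ is at most $q(y)\rme^{-\eps^3\ell_k^2/2}\le q(y)\rme^{-\omega_k^2}$. By \eqref{eq:sigma}, $\rho(I_k)\le C\sigma^2$. Since $t_1<2t_0$, we conclude that
\begin{equation}\label{eq:out}
M\rho\bigl((2t_0,\infty)\bigr)\le CM\sqrt A\,\sigma^2+B\,\varphi_\nu\bigl((1+\eps)L\bigr)=o(A^\gamma).
\end{equation}

\subsection{The lattice errors}

Let $\delta_k(j)=\int p_j(y^2)\,\rmd(\mu_k'-\mu_k)$. These sequences are independent and have mean zero. We use the inner product $\langle w,w'\rangle=\sum_jw_jw_j'/f_j$ and its norm $\|\cdot\|$.

\begin{lemma}\label{lm:Bessel}
For every sequence $w$ with $\|w\|<\infty$,
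\[
\sum_{k=0}^n\,\sup_{U_k}\,\langle\delta_k,w\rangle^2\le C\sigma^2\|w\|^2.
\]
\end{lemma}

\begin{proof}
Fix $k,j,U_k$, and write $F(z)=p_j(z^2)q(z)\psi_k(z)$. Let $a$ lie half a step before the first atom of $\mu_k'$, and $b$ half a step after the last. Let $\Gamma_\pm$ run from $a$ to $b$ along the upper and lower halves of the boundary of the rectangle $[a,b]\times[-V,V]$, where $V=\omega_k/(4+4\eps)$. The residue theorem gives
\[
h_k\sum_yF(y)-\int_a^bF(y)\,\rmd y=-\sum_\pm\int_{\Gamma_\pm}\frac{F(z)\,\rmd z}{1+\rme^{\mp\rmi\omega_k(z-a)}},
\]
where the first sum is over the atoms. On the contours, the denominator has modulus at least $\frac12\rme^{\omega_k|v|}$, and $|z|\in I_k''$. Put $d_k(j)=\operatorname{dist}(\sqrt j,I_k'')$. By \eqref{eq:slow}, \eqref{eq:pj} and \eqref{eq:psi}, the integrand is bounded by
\[
Cq(t_k)(1+j)^{-1/2}\rme^{-d_k(j)^2}\exp\bigl(2(1+\eps)v^2-\omega_k|v|-2\eps\operatorname{dist}(u,I_k)^2\bigr).
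\]
The last factor is at most $\rme^{-\omega_k^2/(8+8\eps)}$ on the horizontal sides. On the vertical sides it is at most $\rme^{-\omega_k^2}$, because $\operatorname{dist}(u,I_k)\ge\eps\ell_k/2$ there. The latter bound also covers the two real segments, of length at most $h_k/2$, by which $[a,b]$ differs from $I_k'$. Using \eqref{eq:flow} at the point of $I_k''$ nearest to $\sqrt j$, and then \eqref{eq:sigma}, we obtain
\begin{align*}
|\delta_k(j)|&\le C\ell_k\,q(t_k)\,\rme^{-\omega_k^2/(8+8\eps)}(1+j)^{-1/2}\rme^{-d_k(j)^2}\\
&\le C\sigma\sqrt{f_j}\;\ell_k^{-1/2}(1+j)^{-1/4}\rme^{-d_k(j)^2/2}.
\end{align*}
Since $\sum_j(1+j)^{-1/2}\rme^{-d_k(j)^2/2}\le C\ell_k$, the Cauchy--Schwarz inequality gives
\[
\langle\delta_k,w\rangle^2\le C\sigma^2\sum_j\frac{w_j^2}{f_j}\,\rme^{-d_k(j)^2/2}.
\]
The intervals $I_k''$ with indices of the same parity are disjoint and longer than $1$. Hence, $\sum_k\rme^{-d_k(j)^2/2}\le C$, and the lemma follows.
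\end{proof}

Put $\delta=\sum_k\delta_k$. Taking $w=\delta$ in Lemma \ref{lm:Bessel} gives $\|\delta\|^2\le C\sqrt{n+1}\,\sigma\|\delta\|$. So, for all values of the shifts,
\begin{equation}\label{eq:norm}
\|\delta\|^2\le C\sqrt A\,\sigma^2=CM^{-1}A^\gamma\rme^{-\eps L}\to0,
\end{equation}
where we used $A^\gamma\le B\le CM$. In particular, $|\langle\delta,f\rangle|\le\frac12$, as $\|f\|=1$. Normalizing $\rho+\sum_k\mu_k'$, we get a model with frequencies
\[
\tilde f=\frac{f+\delta}{1+\langle\delta,f\rangle}=f+\frac{\bar\delta}{1+\langle\delta,f\rangle},\qquad\bar\delta=\delta-\langle\delta,f\rangle f.
\]
Here, $\bar\delta$ is orthogonal to $f$ and $\|\bar\delta\|\le\|\delta\|$.

\smallskip\noindent\emph{Case $\gamma=0$.}
Fix any shifts. By \eqref{eq:norm}, $MH^2(\tilde f,f)\le4M\|\delta\|^2\to0$. So the diagram of this model is at distance $o(1)$ from $\PP$.

\smallskip\noindent\emph{Case $\gamma=\frac14$.}
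Average the law of the sample over the shifts. Its likelihood ratio with respect to the GIGP sample has second moment
\[
\EE\langle\tilde f,\tilde f'\rangle^M\le\EE\,\rme^{|W|},\qquad W=4M\langle\delta,\bar\delta'\rangle,
\]
where primes denote an independent copy. Given that copy, $W$ is a sum of independent centered variables. By Lemma \ref{lm:Bessel} and \eqref{eq:norm}, the squares of their bounds add up to at most $CM^2\sqrt A\,\sigma^4=C\rme^{-2\eps L}$. By Hoeffding's inequality, $|W|>x$ has probability at most $2\exp(-cx^2\rme^{2\eps L})$. Thus, the second moment tends to $1$, and the averaged law is at distance $o(1)$ from $\PP$.

\subsection{Removing the continuous remainder}

It remains to replace $\rho$ by $O(\sqrt A)$ classes. By \eqref{eq:out}, the number of sources whose rates come from the part of $\rho$ on $(2t_0,\infty)$ is binomial with mean $o(A^\gamma)$, uniformly in the shifts.

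If $\gamma=0$, replace this part by one class of the same probability. This affects the sample with probability $o(1)$. If $\gamma=\frac14$, draw $\lceil\sqrt A\,\rceil$ independent rates from the distribution of a rate coming from this part, and divide its probability equally among them. Sources that choose distinct classes then have independent rates with the original distribution. Two sources choose the same class with probability $o(A^{1/2})/\sqrt A=o(1)$. In both cases, the law changes by $o(1)$.

The rest of $\rho$ is supported on rates $\lambda\le4\log^2\!A$. Apply Lemma \ref{lm:Gauss} to it with $r=2$, $R=4$ (so $u>1$) and $\lceil7\log^2\!A\rceil$ points. Since $Z\le A^C\rme^{12\log^2A}$, the frequencies change in $\ell^1$ by at most $A^C\rme^{-2\log^2A}=o(1/M)$. The same holds after normalization, so the law again changes by $o(1)$.

The number of classes is now bounded by \eqref{eq:count}. For small $\eps$, this is less than $(1+\eta)L/\kappa$. The convergence to $0$ in both parts of Theorem \ref{th:main} is proved.

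\section{Detection in samples of polynomial size}\label{sec:5}

We keep Assumption \ref{as:L} and suppose that $\kappa K\le(1-\eta)L$. A model with so few classes leaves many gaps between its rates, and we show that these gaps can be detected.

\subsection{Gaps between the classes}

For the finitely many integers $i\ge2$ with $(i\eps)^2<1-3\eps$, define
\[
S_i=\bigl[(i-1)\eps\sqrt{AL},\,i\eps\sqrt{AL}\bigr),\qquad\omega_i^2=(4-6\eps)(1-3\eps-i^2\eps^2)L,\qquad h_i=2\pi/\omega_i.
\]
The ratio of $\sum_i|S_i|/h_i$ to $\sqrt A\,L$ depends only on $\eps$, and tends to $\pi^{-1}\int_0^1\sqrt{1-s^2}\,\rmd s=\frac14$ as $\eps\to0$. Choose $\eps$ so small that $K\le(1-3\eps)\sum_i|S_i|/h_i$. Every $G\in\mathcal G_K$ then has a \emph{sparse} block $S_i$, that is, one containing at most $(1-3\eps)|S_i|/h_i$ square roots of its rates.

Fix a block, drop its index, and put $s=i\eps$. Let $\mathcal Y$ consist of the points of $S\cap\eps h\mathbb Z$ at distance at least $h$ from the ends of $S$. Then $|\mathcal Y|\sim|S|/(\eps h)\asymp\sqrt A\,L$. Call $y\in\mathcal Y$ \emph{vacant} if no square root of a rate lies within $(1+\eps)h/2$ of it. Each root in $S$ excludes at most $(1+2\eps)/\eps$ points, and roots outside $S$ exclude none. So, if the block is sparse, at least $\eps|\mathcal Y|$ points are vacant.

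\subsection{A statistic that detects a gap}

\begin{lemma}\label{lm:gap}
There are real sequences $T_y$ $(y\in\mathcal Y)$, not depending on $G$, such that
\begin{equation}\label{eq:Ty}
|T_y(j)|\le C\exp\Bigl(\frac{\omega^2}{8-12\eps}-\frac\eps3(\sqrt j-y)^2\Bigr),\qquad\sum_jT_y(j)f_j\ge c\,h\,q(y),
\end{equation}
and $\sum_jT_y(j)f_j^G\le0$ whenever $y$ is vacant for $G$.
\end{lemma}

\begin{proof}
Consider the entire function
\[
\Psi(t)=\frac{\cos^2\pi t}{1-4t^2}+(2\eps+\eps^2)\frac{\cos^2\pi t}{(1-4t^2)^2}.
\]
It is non-positive for real $|t|\ge(1+\eps)/2$, and $|\Psi(z)|\le C\rme^{2\pi|\operatorname{Im}z|}/(1+|z|^2)$. Its first term equals $\frac14\bigl(\phi(t+\frac12)-\phi(t-\frac12)\bigr)$ with $\phi(t)=t^{-1}\sin^2\pi t$, so it integrates to zero. Hence, $\int_{\mathbb R}\Psi>0$. Put
\[
\Psi_y(z)=\frac{z^2}{y^2}\,\Psi\Bigl(\frac{z-y}h\Bigr)\rme^{-\eps(z-y)^2},\qquad F_y(z)=\Psi_y(z)+\Psi_y(-z),
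\]
and define $T_y$ by $\rme^{z^2}F_y(z)=\sum_{j\ge0}T_y(j)z^{2j}/j!$. Note that $T_y(0)=0$.

Let $j\ge1$ and $z=u+\rmi v$ with $|z|=\sqrt j$. Then $|\rme^{z^2}|=\rme^{j-2v^2}$ and $(\sqrt j-y)^2\le2(|u|-y)^2+2v^2$. Therefore,
\[
|\rme^{z^2}F_y(z)|\le C\rme^j\,\frac j{y^2}\,\rme^{-\eps(\sqrt j-y)^2/2}\;\rme^{\omega|v|-(2-3\eps)v^2}\,\rme^{-\eps v^2}.
\]
Here, $\omega|v|-(2-3\eps)v^2\le\omega^2/(8-12\eps)$ and $j/y^2\le(1+|\sqrt j-y|)^2$. The average of $\rme^{-\eps v^2}$ over the circle is at most $C/\sqrt j$, while $j!\,\rme^jj^{-j}\le C\sqrt j$. Cauchy's formula now gives the first bound in \eqref{eq:Ty}.

As $T_y$ is bounded, $\sum_jT_y(j)f_j^G=\int F_y(\sqrt\lambda)\,\rmd G$, which is non-positive if $y$ is vacant. Similarly, $\sum_jT_y(j)f_j=\int_0^\infty F_y(z)q(z)\,\rmd z$. By \eqref{eq:slow} and $h\to0$, the integral of $\Psi_y(z)q(z)$ over $|z-y|\le y^{2/3}$ is $h\,q(y)\bigl(\int\Psi+o(1)\bigr)$, uniformly in $y$. By \eqref{eq:c}, all other contributions are at most $A^C\exp(-\eps y^{4/3})$. They are negligible, since $y\ge\sqrt A$ and $h\,q(y)\ge A^{-C}$.
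\end{proof}

\subsection{Reduction to a finite testing problem}

Put
\[
E_y(j)=c_1h\,\rme^{-\eps(\sqrt j-y)^2/3},\qquad\widetilde T_y(j)=c_2h\,\rme^{-\omega^2/(8-12\eps)}\,T_y(j),
\]
with constants so small that $\sum_{y\in\mathcal Y}E_y\le1$ and $|\widetilde T_y|\le E_y$. Independently for each source, give an output $j$ the label $(y,\pm)$ with probability $\frac12\bigl(E_y(j)\pm\widetilde T_y(j)\bigr)$, and the label $0$ with the remaining probability. Let $P$ and $P^G$ be the laws of the label under $f$ and $f^G$, respectively.

By \eqref{eq:Lambda}, $Mq(y)=BA^{-1/2}\rme^{-y^2/A+o(L)}$ on $S$, where $(s^2-2\eps)L\le y^2/A\le s^2L$. By \eqref{eq:fj} and \eqref{eq:slow}, $f_j\le Cq(y)/\sqrt j$ when $|\sqrt j-y|\le y^{2/3}$. The other values of $j$ are negligible as above, so $\sum_jE_y(j)f_j\le Ch\,q(y)$. Thus, $1-P(0)\le\beta$, where
\[
M\beta=B\exp\bigl(-(s^2-2\eps)L+o(L)\bigr).
\]
If the block is sparse for $G$, then summing over the vacant points and using Lemma \ref{lm:gap}, we get
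\[
\|P^G-P\|_1\ge\sum_{y\in\mathcal Y}\Bigl|\sum_j\widetilde T_y(j)(f_j^G-f_j)\Bigr|\ge\Delta,
\]
where $\Delta$ does not depend on $G$ and
\[
M\Delta=B\exp\bigl(-s^2L-\tfrac12(1-3\eps-s^2)L+o(L)\bigr).
\]
Consequently, $\Delta\le\beta$ and
\begin{equation}\label{eq:signal}
M\Delta^2/\beta=B\,\rme^{-(1-\eps)L+o(L)}=A^\gamma\,\rme^{\eps L+o(L)}.
\end{equation}

\smallskip\noindent\emph{Case $\gamma=0$.}
Labelling cannot increase the Hellinger distance. Every $G\in\mathcal G_K$ has a sparse block, so Lemma \ref{lm:test}(a) and \eqref{eq:signal} give $M\mathcal E_K\to\infty$. By \eqref{eq:TV}, $D(K)\to1$.

\smallskip\noindent\emph{Case $\gamma=\frac14$.}
The number of non-zero labels is $2|\mathcal Y|$, and its square root is $A^{1/4}\rme^{o(L)}$. By \eqref{eq:signal}, Lemma \ref{lm:test}(b) provides a test for each block. Reject the GIGP law if any of these finitely many tests does so. This has probability $o(1)$ under $\PP$, and probability $1-o(1)$ under $\PP_G$, uniformly in $G\in\mathcal G_K$. Hence, $D^*(K)\to1$.

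\smallskip
This completes the proof of Theorem \ref{th:main}.\qed

\section{Conclusion}\label{sec:6}

The two coefficients that produce the GIGP limit shape also measure how much evidence a sample holds for a continuum of production rates. When $A\to\infty$ and $B/A^{1/4}\to\infty$, the diagram can rule out about $\frac14\sqrt A\,\log(B/A^{1/4})$ Poisson classes, and no refinement of the limit theorems can rule out more.

For orientation, we insert the values of $\theta$, $A$ and $B$ reported in \cite[Sec.\,7]{BNV} into \eqref{eq:two}. The two expressions are about $8$ and $7$ for Lotka's data on $6\,891$ authors, and about $10$ and $6$ for Chen's data on journal use. These are leading terms only, and we make no finite sample claim for them.

Some questions are not settled here. Our tests use the parameters of the GIGP law being tested, although the impossibility statements apply to all procedures. We have not found the second-order terms of the thresholds, nor the second threshold when $B=O(A^{1/4})$.

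\appendix
\section{Auxiliary facts}\label{sec:A}

For $a\ge0$ and $b>0$,
\begin{equation}\label{eq:sqrt}
\begin{gathered}
(\sqrt a-\sqrt b)^2\le\min\{|a-b|,\,(a-b)^2/b\},\\
|a-b|\le2\sqrt b\,|\sqrt a-\sqrt b|+(\sqrt a-\sqrt b)^2.
\end{gathered}
\end{equation}
For independent samples of size $M$ from two laws at Hellinger distance $H$,
\begin{equation}\label{eq:TV}
1-(1-H^2/2)^M\le\TV\le\sqrt M\,H.
\end{equation}

\begin{lemma}[see \cite{Szego}]\label{lm:A2}\mbox{}
\begin{itemize}
\item[\rm(a)] A measure on $(0,\infty)$ with infinite support and finite moments has a $K$-point Gauss rule, with positive nodes and weights, which is exact for polynomials of degree less than $2K$. If a function has non-negative derivative of order $2K$, the rule does not exceed its integral, because the Hermite interpolant at the doubled nodes lies below the function.
\item[\rm(b)] The Laguerre polynomials $\mathcal L_k(x)=\sum_{i\le k}\binom ki(-x)^i/i!$ are orthonormal for the weight $\rme^{-x}$ on $(0,\infty)$. They satisfy $|\mathcal L_k(x)|\le\rme^{x/2}$ for $x\ge0$, and
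\[
\sum_{k\ge0}\mathcal L_k(x)w^k=(1-w)^{-1}\rme^{-xw/(1-w)}\qquad(|w|<1).
\]
The explicit sum also gives $|\mathcal L_k(x)|\le\rme^{2\sqrt{k|x|}}$ for all real $x$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lm:test}
Let $P$ be a law on $\{0,1,\dots,n\}$ with $1-P(0)\le\beta$, and let $0<\Delta\le\beta$. Consider the laws $P'$ on this set with $\|P'-P\|_1\ge\Delta$.
\begin{itemize}
\item[\rm(a)] Each of them satisfies $H^2(P',P)\ge\Delta^2/(36\beta)$.
\item[\rm(b)] If $M\Delta^2/(\beta\sqrt n)\to\infty$, there is a test between $P$ and all such $P'$, based on $M$ observations, whose errors tend to zero uniformly.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:sqrt}, $\Delta/2\le\sum_{i\ge1}|P'(i)-P(i)|\le2H\sqrt\beta+H^2$, which gives (a).

For (b), we use the upper bound of Valiant and Valiant \cite{VV}. Let $P^-$ be the vector $P$ with its largest entry removed, and let $\|x\|_{2/3}=(\sum_ix_i^{2/3})^{3/2}$. Their bound implies that, with an absolute constant $C$, a sample of size $C\max\{\Delta^{-1},\|P^-\|_{2/3}\Delta^{-2}\}$ suffices for a test with both errors at most $\frac13$. By H\"older's inequality, $\|P^-\|_{2/3}\le\|(P(i))_{i\ge1}\|_{2/3}\le\beta\sqrt n$. The required size is therefore $o(M)$. Split the sample into a growing number of groups of that size, and take the majority decision.
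\end{proof}

\end{document}
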